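\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\calf{\mathcal{F}}
\def\caly{\mathcal{Y}}
\def\lmin{\lambda_{\min}}
\def\lmax{\lambda_{\max}}
\def\bfe{\mathbf{e}}
\def\bul{\noindent $\bullet\;$}
\def\step#1{\smallskip\noindent{\em #1}}

\title{\LARGE \bf Discrete-time Dynamic Regressor Extension and Mixing under Noise and Feedback: The Optimal Trade-off Between Excitation Levels and Growing Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time linear regressions with $m\geq2$ parameters, martingale difference noise of bounded conditional variance, and a regressor of norm at most one that may depend arbitrarily on the past. Persistent excitation is relaxed by giving the $j$-th window its own level $\alpha_j\in[0,1]$ and its own length $K_j$. The lengths are known, non-decreasing and at least $2m$. We introduce an index $N_n$ of the first $n$ levels and lengths and prove that: (i) once $N_n$ exceeds a fixed multiple of $m$, a dynamic regressor extension and mixing estimator with $O(m^2)$ states, tuned to the levels and to $n$, has error $O(1/N_n)$ after $n$ windows; (ii) {\em no estimator} improves this worst-case error by more than a factor depending on $m$; and (iii) consistent estimation over the class is possible {\em if and only if} $N_n\to\infty$. For $\alpha_j=j^{-p}$, $0\leq p<1$, and $\log K_j$ of order $j^r$, the condition reads $r<1-p/2$, whereas least squares can fail as soon as $r>1-p$.
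\end{abstract}

\section{Introduction}
\label{sec1}

How much excitation is needed to estimate the parameters of a linear regression equation (LRE) is a basic question in identification and adaptive control. The classical answer is persistent excitation (PE): every window of a fixed length must carry a fixed amount of information in all directions. Dynamic regressor extension and mixing (DREM) \cite{ARA} relaxes this requirement by turning the LRE into scalar equations with a common regressor $\Delta$. Ortega, Aranovskiy, Pyrkin, Astolfi and Bobtsov \cite[Proposition 3]{ORT} built a discrete-time (DT) DREM estimator, based on a sliding window, whose convergence condition $\Delta\notin\ell_2$ is strictly weaker than PE. Their window has a fixed length and their data are free of noise.

For noise-free data the question has since been settled. It is enough that the regressors span the parameter space, a condition known as interval excitation (IE), which is also necessary \cite{WAN,ORA}; see also \cite{SAO}. The situation is different when there is noise and the regressor depends on past outputs, as it does in a feedback loop. The benchmark is then the theorem of Lai and Wei \cite{LW} for least squares (LS), which requires the smallest eigenvalue of the accumulated Gramian to dominate the logarithm of the largest. Corrections of the bias of LS are proposed in \cite{DES,KHA}, and the main theorem of \cite{KHA} retains that condition. Lower bounds for all estimators, with the error normalized by the accumulated Gramian, are given in \cite{KHA,LAT}. These bounds do not take into account how the excitation is distributed over windows.

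We let the level of excitation vary and the windows grow, and we determine the best accuracy attainable with noise and feedback. Such generalized PE classes were studied in \cite{BO,CMP} for the noise-free, continuous-time gradient estimator, whose exact stability condition is \cite[Theorem 1.5]{CMP}. We assume martingale difference noise of bounded conditional variance, $|\phi|\leq 1$, levels $\alpha_j\leq1$ and known window lengths $2m\leq K_1\leq K_2\leq\cdots$. The contributions are expressed through the index $N_n$ defined in \eqref{index}.

\noindent{\bf (i)} A DREM estimator of fixed dimension that:

\bul has root-mean-square error $O(1/N_n)$ after $n$ windows if $N_n>350m$ and its weights are tuned to the levels and to $n$. Weights that depend only on the window lengths guarantee the same with $N_n$ divided by $(1+\ln\log_2K_n)^2$;

\bul converges almost surely (a.s.), with constant windows and weights, under the condition of \cite[Proposition 3]{ORT}, now with noise and feedback;

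\bul retains, for noise-free data, monotonicity of each parameter error and exponential convergence under IE.

\noindent{\bf (ii)} For $m\geq2$, a lower bound of order $1/\max\{1,N_n\}$ for {\em every} estimator, even if the noise is white and Gaussian and the feedback law is known.

\noindent{\bf (iii)} For $m\geq 2$, the proof that $N_n\to\infty$ is {\em necessary and sufficient} for consistent estimation over the class.

Section \ref{sec2} sets up the problem and recalls the two results that we compare with. The estimator is analyzed in Section \ref{sec3} and the lower bound is proven in Section \ref{sec4}. They are combined into the main result, Proposition \ref{promain}, in Section \ref{sec5}. Section \ref{sec6} gives examples and Section \ref{sec7} lists open questions.\\

\noindent{\bf Notation.} $I_m$ is the identity matrix, with columns $\bfe_1,\dots,\bfe_m$. The Euclidean, induced and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Symmetric matrices are ordered as quadratic forms. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants, and $\E[X;A]$ for the expectation of $X$ times the indicator of $A$. The parameter error is $\tilde\theta:=\hat\theta-\theta$. The time argument is dropped when no confusion arises.

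\section{Background Material}
\label{sec2}

The constant vector $\theta\in\rea^m$ is to be estimated from
\begin{equation}
\label{lre}
y(k)=\phi^\top(k)\theta+w(k),\quad k=1,2,\dots
\end{equation}
An {\em estimator} is any sequence $\hat\theta(k)$ of measurable functions of the data $(\phi(i),y(i))_{i\leq k}$.

\begin{assumption}\em
\label{ass1}
For some filtration $(\calf_k)$, $\phi(k)$ is $\calf_{k-1}$-measurable, $w(k)$ is $\calf_k$-measurable, $|\phi(k)|\leq1$, and
$$
\E[w(k)|\calf_{k-1}]=0,\quad \E[w^2(k)|\calf_{k-1}]\leq\sigma^2 .
$$
\end{assumption}

Any causal dependence of the regressor on the noise is allowed. The bound on $\phi$ can be enforced by dividing \eqref{lre} by $\max\{1,|\phi(k)|\}$, which preserves the other conditions.

\subsection{Excitation over growing windows}

Fix integers $2m\leq K_1\leq K_2\leq\cdots$ and put
$$
t_j:=K_1+\dots+K_j,\quad c_j:=\log_2K_j,\quad t_0:=c_0:=0 .
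$$
The $j$-th {\em window} is $J_j:=\{t_{j-1}+1,\dots,t_j\}$ and its {\em level} is
$$
\lambda_j:=\min\Big\{1,\ \lmin\Big\{\sum_{k\in J_j}\phi(k)\phi^\top(k)\Big\}\Big\}.
$$

\begin{definition}\em
\label{def1}
Given numbers $\alpha_j\in[0,1]$, we write $\phi\in PE(\alpha,K)$ if $|\phi(k)|\leq1$ for all $k$ and $\lambda_j\geq\alpha_j$ for all $j$. The {\em excitation index} of this class is
\begin{equation}
\label{index}
\begin{split}
N_n(\alpha):=\min_{0\leq s_j\leq\sqrt{\alpha_j}}\Big\{&\Big[\sum_{j=1}^n(\sqrt{\alpha_j}-s_j)^2\Big]^{1/2}\\
&+\max_{1\leq i\leq n}\frac1{c_i}\sum_{j=1}^is_j\Big\}.
\end{split}
\end{equation}
It is non-decreasing in $n$, and its limit is denoted $N_\infty(\alpha)$.
\end{definition}

Standard PE corresponds to constant $\alpha_j>0$ and constant $K_j$. The Cauchy--Schwarz inequality and the choice $s=0$ give
\begin{equation}
\label{sandwich}
\frac{\sum_{j=1}^n\sqrt{\alpha_j}}{\max\{\sqrt n,c_n\}}\leq N_n(\alpha)\leq\Big[\sum_{j=1}^n\alpha_j\Big]^{1/2}.
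\end{equation}
The right hand side governs the accuracy of LS for deterministic regressors. In \eqref{index}, $s$ stands for the part of the excitation that a feedback can render useless.

\subsection{DREM and LS estimators}

In DREM a linear operator, applied to $y$ and to $\phi^\top$, produces $Y\in\rea^m$ and $\Phi\in\rea^{m\times m}$ with $Y=\Phi\theta$ when $w=0$. With $\Delta:=\det\{\Phi\}$ and $\caly:=\mathrm{adj}\{\Phi\}Y$, each parameter is updated by
\begin{equation}
\label{est}
\hat\theta_i(k)=\hat\theta_i(k-1)+\frac{\Delta(k)[\caly_i(k)-\Delta(k)\hat\theta_i(k-1)]}{\gamma+\Delta^2(k)} .
\end{equation}
We allow any $\gamma\geq0$, with no update when $\Delta(k)=0$. For $\gamma=0$ and $\Delta\neq0$ the estimate is $\Phi^{-1}Y$.

The extended regressor of \cite[Proposition 3]{ORT} is
\begin{equation}
\label{slide}
\Phi_{\bar K}(k):=\sum_{i=k-\bar K}^{k-1}\phi(i)\phi^\top(i).
\end{equation}
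For $w=0$ and $\gamma>0$ that estimator converges from all initial conditions if and only if $\det\{\Phi_{\bar K}\}\notin\ell_2$. This is implied by PE with window at most $\bar K$, and does not imply PE.

For LS, let $G(k):=\sum_{i\leq k}\phi(i)\phi^\top(i)$ and suppose that $w$ has bounded conditional moments of some order larger than two. By \cite[Theorem 1]{LW}, if a.s.\ $\lmin\{G\}\to\infty$ and $\ln\lmax\{G\}=o(\lmin\{G\})$, then a.s.
\begin{equation}
\label{lw}
|\tilde\theta_{\tt LS}(k)|^2=O\big(\ln\lmax\{G(k)\}/\lmin\{G(k)\}\big).
\end{equation}

\section{A DREM Estimator for Noisy Data and Growing Windows}
\label{sec3}

\subsection{Construction of the extended regressor}

A positive, non-increasing sequence of weights $\tau_j$ is called {\em admissible} if
\begin{equation}
\label{adm}
\sum_{j=1}^\infty\tau_j(c_j-c_{j-1})\leq1 .
\end{equation}
In particular $\tau_j\leq1$. Fix such a sequence.

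The estimator runs in consecutive {\em epochs} $e=1,2,\dots$, which need not be aligned with the windows. Epoch $e$ starts from
$$
L=2^e,\quad R=LI_m,\quad\Psi=I_m,\quad u=v=0\in\rea^m,\quad h=0 .
$$
The scalar $h$ is also reset to zero at the start of every window. Right after a reset, the argument $k-1$ refers to the reset values. At an instant $k\in J_j$ compute
$$
q(k):=\phi^\top(k)R^{-1}(k-1)\phi(k),\quad \bar z(k):=\Psi^\top(k-1)\phi(k),
$$
and select two gains $\kappa(k)$ and $\mu(k)$ as follows.

\noindent{\bf M1} If $q(k)\leq1/K_j$, then $(\kappa,\mu)=(1,0)$.

\noindent{\bf M2} If $q(k)>1/K_j$ and $|\bar z(k)|^2\geq q(k)h(k-1)$, then $(\kappa,\mu)=(1,\tau_j)$.

\noindent{\bf M3} Otherwise, $(\kappa,\mu)=(\tau_j,\tau_j)$.

\noindent Then put $z(k):=\bar z(k)/[1+\kappa(k)q(k)]$ and update
\begin{equation}
\label{filt}
\begin{aligned}
\Psi(k)&=\Psi(k-1)-\kappa R^{-1}(k-1)\phi z^\top,\\
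R(k)&=R(k-1)+\mu\phi\phi^\top,\\
u(k)&=u(k-1)+(\kappa-\mu)zy,\\
v(k)&=v(k-1)+\mu\phi y,\\
h(k)&=h(k-1)+\kappa|z|^2 .
\end{aligned}
\end{equation}
The last instant of the epoch is the first $k$, if any, at which $\|\Psi(k)\|_F\leq1/2$. The outputs are
\begin{equation}
\label{out}
\Phi=I_m-\Psi^\top,\quad Y=\frac1L(u+\Psi^\top v).
\end{equation}
They are refreshed at every instant of the first epoch. Afterwards they are refreshed only at the last instant of each epoch, and are held in between.

The map $y\mapsto Y$ is linear, with coefficients that depend only on $\phi$. The scheme stores $O(m^2)$ real numbers and does not use $\sigma$.

\begin{remark}\em
Two special cases of \eqref{filt} are known. For $(\kappa,\mu)\equiv(1,0)$, $\Psi$ is the transition matrix of a gradient estimator, as in \cite{WAN}, and $z/L$ are the decorrelating weights of \cite{DES}; a matrix-scaled version of these weights appears in \cite{KHA}. For $\kappa\equiv\mu\equiv1$, \eqref{out} is the LS-based extension of \cite{ORA} without forgetting. The use of slowly decreasing weights is borrowed from weighted LS \cite{GUO}. What is new is the use of two different gains in one recursion, together with the rule M1--M3, which yields the key inequality \eqref{key} below. Unlike in \cite{ORT}, the operator is not required to be bounded-input bounded-output stable. Its response to noise is bounded directly.
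\end{remark}

\subsection{Convergence properties}

Let $N_n^\tau(\alpha)$ be defined as in \eqref{index}, with the maximum replaced by $\sum_{j\leq n}\tau_js_j$. If $\sqrt{\alpha_j}\leq a_j+b_j$ with $a_j,b_j\geq0$, the choice $s_j=\min\{b_j,\sqrt{\alpha_j}\}$ shows that
\begin{equation}
\label{split}
N_n^\tau(\alpha)\leq\Big[\sum_{j=1}^na_j^2\Big]^{1/2}+\sum_{j=1}^n\tau_jb_j .
\end{equation}
Hence $N^\tau_n(\alpha)$ is non-decreasing in each $\alpha_j$. It is also non-decreasing in $n$. Below it is evaluated at the actual, random, levels $\lambda=(\lambda_j)$.

\begin{proposition}\em
\label{proup}
Consider \eqref{lre} under Assumption \ref{ass1}, and the estimator \eqref{est}, \eqref{filt}, \eqref{out} with admissible weights.

\noindent{\bf (a)} $\tilde\theta(k)\to0$ a.s.\ on the event $\{N_n^\tau(\lambda)\to\infty\}$. If $\gamma=0$, then $|\tilde\theta(t_n)|=O(\ln N_n^\tau(\lambda)/N_n^\tau(\lambda))$ a.s.\ on this event.

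\noindent{\bf (b)} If $\gamma=0$, then for every $n$ and every number $N>175m$,
$$
\E\big[|\tilde\theta(t_n)|^2;\,N_n^\tau(\lambda)\geq N\big]\leq50\,m\sigma^2\Big(\frac{175m}{N}\Big)^2 .
$$

\noindent{\bf (c)} If $K_j$ and $\tau_j$ are constant, $\tilde\theta(k)\to0$ a.s.\ on the event that $\sum_k\lmin\{\Phi_{\bar K}(k)\}=\infty$ for some $\bar K$. This event contains $\{\det\{\Phi_{\bar K}\}\notin\ell_2\}$ for every $\bar K$.

\noindent{\bf (d)} If $w=0$, every $|\tilde\theta_i(k)|$ is non-increasing. If, moreover, $\phi(1),\dots,\phi(k_c)$ span $\rea^m$, then $\tilde\theta(k)\to0$ exponentially, and for $\gamma=0$ it vanishes for all $k\geq k_c$.
\end{proposition}

\begin{proof}
Steps 1--4 concern a single epoch, and sums over time are restricted to it. Notice that $0\leq\mu\leq\kappa\leq1$, that $R$ is non-decreasing, and that $q\leq1/L\leq1/2$.

\step{Step 1: two identities.} The first line of \eqref{filt} gives $\Psi^\top(k)\phi=\bar z-\kappa qz=z$. Therefore
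$$
R(k)\Psi(k)=R(k-1)\Psi(k-1)-(\kappa-\mu)\phi z^\top,
$$
so that $\Psi^\top R=LI_m-\sum(\kappa-\mu)z\phi^\top$. Since $\sum\mu\phi\phi^\top=R-LI_m$, substitution of \eqref{lre} in $u$ and $v$ yields
\begin{equation}
\label{ext}
u+\Psi^\top v=L(I_m-\Psi^\top)\theta+M+\Psi^\top S,
\end{equation}
where $M:=\sum(\kappa-\mu)zw$ and $S:=\sum\mu\phi w$.

Let $W:=\Psi^\top R\Psi$. Inserting $\Psi(k-1)=\Psi(k)+\kappa R^{-1}(k-1)\phi z^\top$ in $W(k-1)$ we get
$$
W(k-1)=W(k)+(2\kappa-\mu+\kappa^2q)zz^\top .
$$
The coefficient is at least $\kappa$. Summing, and then taking traces,
\begin{equation}
\label{energy}
W(k)+\sum_{i\leq k}\kappa zz^\top\leq LI_m,\qquad\sum\kappa|z|^2\leq mL .
\end{equation}

\step{Step 2: growth of $R$.} We claim that
\begin{equation}
\label{cost}
\Lambda_j:=\sum_{k\leq t_j}\mu q\leq2mc_j,\qquad\sum\mu^2q\leq2m .
\end{equation}
We have $\det R(k)=(1+\mu q)\det R(k-1)$, and $x\leq\log_2(1+x)$ on $[0,1]$. By M1 and the monotonicity of the lengths, $\mu\leq K_j\mu q$ for all $k\leq t_j$. Bounding the determinant of $R/L$ by the $m$-th power of its mean eigenvalue,
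$$
\Lambda_j\leq m\log_2\Big(1+\frac{K_j\Lambda_j}{2m}\Big).
$$
Thus $x:=\Lambda_j/m$ satisfies $2^x-1\leq K_jx/2$. As $2^x-1\geq 2^{x/2}x\ln2$, either $x=0$ or $2^{x/2}\leq K_j$. This is the first claim. Summation by parts now gives, for every $n$,
\begin{align*}
\sum_{k\leq t_n}\mu^2q&=\sum_{j<n}(\tau_j-\tau_{j+1})\Lambda_j+\tau_n\Lambda_n\\
&\leq2m\sum_{j\leq n}\tau_j(c_j-c_{j-1})\leq2m .
\end{align*}

\step{Step 3: effect of the noise.} Let $\zeta_e:=\Phi^{-1}Y-\theta$, evaluated at the last instant of epoch $e$, and $\zeta_e:=0$ if this epoch is never completed. At that instant $\|\Phi^{-1}\|\leq2$. With $V:=S^\top R^{-1}S$, \eqref{energy} gives $|\Psi^\top S|^2\leq LV$. Hence, by \eqref{ext},
$$
|\zeta_e|\leq\frac2L\big(|M|+\sqrt{LV}\big).
$$
Set $M$ and $V$ to zero before the epoch and freeze them after it. The event that $k$ belongs to the epoch, as well as $\kappa(k)$, $\mu(k)$, $z(k)$ and $R(k)$, depends only on $\phi(1),\dots,\phi(k)$ and is thus $\calf_{k-1}$-measurable. So $M$ is a martingale, and $\E|M(k)|^2\leq\sigma^2mL$ by \eqref{energy}. Since $R^{-1}(k)\leq R^{-1}(k-1)$, within the epoch
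$$
\E[V(k)|\calf_{k-1}]\leq V(k-1)+\sigma^2\mu^2q,
$$
and \eqref{cost} gives $\E V(k)\leq2m\sigma^2$. By Fatou's lemma and $2(1+\sqrt2)\leq5$,
\begin{equation}
\label{noise}
\E|\zeta_e|^2\leq25\,m\sigma^22^{-e}.
\end{equation}

\step{Step 4: excitation of one window.} Call an interval $J$ {\em interior} if it lies in the epoch and does not contain its last instant. Let $\bar\Psi$ be the value of $\Psi$ at the end of such a $J$, so that $\|\bar\Psi\|_F>1/2$. For $k\in J$,
$$
\bar\Psi^\top\phi(k)=z(k)-\!\!\sum_{i\in J,\,i>k}\!\!\kappa(i)z(i)\,\phi^\top(i)R^{-1}(i-1)\phi(k),
$$
and $|\phi^\top(i)R^{-1}(i-1)\phi(k)|\leq\sqrt{q(i)q(k)}$ because $R$ is non-decreasing. Also, $\sum_J|\bar\Psi^\top\phi|^2\geq\lmin\{\sum_J\phi\phi^\top\}\|\bar\Psi\|_F^2$. Minkowski's inequality then yields
\begin{equation}
\label{mink}
\begin{split}
\frac12\lmin^{1/2}\Big\{\sum_J\phi\phi^\top\Big\}\leq{}&\Big[\sum_J|z|^2\Big]^{1/2}\\
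&+\Big[\sum_Jq\Big]^{1/2}\sum_J\kappa\sqrt q\,|z| .
\end{split}
\end{equation}
Now let $J=J_j$ be an interior window. Denote by $H_j:=\sum_{J}\kappa|z|^2$ the final value of $h$, and by $\delta_j$ the sum of $q$ over the instants of $J$ in modes M2 and M3. The sum of $q$ over the instants in M1 is at most one. In M1 and M2 we have $\kappa=1$, while in M3 we have $|z|^2\leq|\bar z|^2\leq qH_j$. Hence
$$
\sum_Jq\leq1+\delta_j,\qquad\sum_J|z|^2\leq(1+\delta_j)H_j .
$$
Consider the last sum in \eqref{mink}. By Cauchy--Schwarz, M1 contributes at most $\sqrt{H_j}$ and M3 at most $\sqrt{\tau_j\delta_jH_j}$. In M2,
$$
qh(k)=qh(k-1)+q|z|^2\leq[(1+q)^2+q]|z|^2\leq4|z|^2,
$$
so that, whenever $z\neq0$,
$$
\sqrt q\,|z|\leq\frac{2[h(k)-h(k-1)]}{\sqrt{h(k)}}\leq4\big[\sqrt{h(k)}-\sqrt{h(k-1)}\big].
$$
As $h$ is non-decreasing on $J$, M2 contributes at most $4\sqrt{H_j}$. Altogether,
$$
\sqrt{\lambda_j}\leq2\big(6+\sqrt{\tau_j\delta_j}\big)\sqrt{(1+\delta_j)H_j}.
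$$
We use this bound if $\tau_j\delta_j\leq1$, and $\lambda_j\leq1$ otherwise. In both cases
\begin{equation}
\label{key}
\sqrt{\lambda_j}\leq\underbrace{14\sqrt{H_j}}_{a_j}+\underbrace{14\sqrt{\delta_jH_j}+\tau_j\delta_j}_{b_j}.
\end{equation}

\step{Step 5: counting the epochs.} Let $E_n$ be the number of epochs completed by time $t_n$. Each of the first $n$ windows is either interior to one of the epochs $1,\dots,E_n+1$, or contains the last instant of an epoch. In the second case we assign it to one such epoch and take $a_j=1$, $b_j=0$. Every epoch receives at most one window of this kind.

Over the interior windows of an epoch, $\sum H_j\leq mL$ by \eqref{energy} and $\sum\tau_j^2\delta_j\leq2m$ by \eqref{cost}. By Cauchy--Schwarz, the right hand side of \eqref{split}, restricted to the windows of one epoch, is at most
$$
1+14\sqrt{mL}+14\sqrt{2m\cdot mL}+2m\leq36\,m\sqrt L .
$$
The triangle inequality gives
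\begin{equation}
\label{count}
N_n^\tau(\lambda)\leq36m\sum_{e=1}^{E_n+1}2^{e/2}\leq175\,m\,2^{E_n/2}.
\end{equation}

\step{Step 6: proof of (a) and (b).} Once an epoch has been completed, $|\Delta|\geq2^{-m}$ and \eqref{est} reads
$$
\tilde\theta(k)=g\tilde\theta(k-1)+(1-g)\zeta_e,\quad g:=\frac{\gamma}{\gamma+\Delta^2}\leq\frac\gamma{\gamma+4^{-m}},
$$
where $e$ is the last completed epoch. By \eqref{noise}, $\sum_ee^{-2}2^e|\zeta_e|^2$ has finite mean, so $|\zeta_e|=O(e2^{-e/2})$ a.s. Consequently $\tilde\theta\to0$ a.s.\ on the event that all epochs are completed. For $\gamma=0$ and $E_n\geq1$ we have $\tilde\theta(t_n)=\zeta_{E_n}$. Claim (a) now follows from \eqref{count}. On the event in (b), $2^{E_n}\geq(N/175m)^2>1$. Summing \eqref{noise} over all $e$ with $2^e\geq(N/175m)^2$ proves (b).

\step{Step 7: proof of (c).} Suppose that an epoch starts and never ends. Each of its instants in M2 or M3 adds at least $\tau_1/K_1$ to $\sum\mu q\leq2mc_1$, so eventually only M1 occurs. From then on, \eqref{mink} applied to $\bar K$ consecutive instants gives
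$$
\lmin\{\Phi_{\bar K}(k)\}\leq4(1+\bar K)^2\sum_{i=k-\bar K}^{k-1}|z(i)|^2,
$$
which is summable by \eqref{energy}. Thus all epochs are completed on the event in (c), and Step 6 applies. The inclusion of events follows from $\det^2\{\Phi_{\bar K}\}\leq\bar K^{2m-1}\lmin\{\Phi_{\bar K}\}$.

\step{Step 8: proof of (d).} For $w=0$, \eqref{ext} gives $\caly=\Delta\theta$, so every update multiplies $\tilde\theta_i$ by $\gamma/(\gamma+\Delta^2)$. It remains to bound $|\Delta(k)|$ away from zero for $k\geq k_c$, and only instants of the first epoch need attention. If $z^\top(i)\xi=0$ for all $i\leq k_c$, then $\Psi(i)\xi=\xi$ by \eqref{filt}. Hence $\phi^\top(i)\xi=z^\top(i)\xi=0$ for these $i$, and $\xi=0$. So $\sum_{i\leq k_c}\kappa zz^\top$ is positive definite. Since $L\Psi^\top\Psi\leq W$, \eqref{energy} provides a constant $\psi<1$ with $\|\Psi(k)\|\leq\psi$ at all instants $k\geq k_c$ of the first epoch. Then $|\Delta(k)|\geq(1-\psi)^m$.
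\end{proof}

\subsection{Some specific choices of the weights}

\begin{proposition}\em
\label{prow}
Let $\alpha_j\in[0,1]$.

\noindent{\bf (a)} The weights
\begin{equation}
\label{univ}
\tau_j=\frac1{2c_j(1+\ln c_j)^2}
\end{equation}
are admissible, and $N_n^\tau(\alpha)\geq N_n(\alpha)/[2(1+\ln c_n)^2]$ for all $n$.

\noindent{\bf (b)} For each $n$ there are admissible weights, depending on $\alpha$ and $n$, with $N_n^\tau(\alpha)\geq N_n(\alpha)/2$.

\noindent{\bf (c)} If $N_n(\alpha)\to\infty$, there are admissible weights with $N_n^\tau(\alpha)\to\infty$.
\end{proposition}

\begin{proof}
(a) The first term of \eqref{adm} is at most $1/2$, and the others add up to at most $\frac12\int_1^\infty x^{-1}(1+\ln x)^{-2}dx=\frac12$. For $i\leq n$,
$$
\sum_{j\leq n}\tau_js_j\geq\tau_i\sum_{j\leq i}s_j\geq\frac1{2(1+\ln c_n)^2}\cdot\frac1{c_i}\sum_{j\leq i}s_j .
$$

(b) For a probability vector $\pi\in\rea^n$ put $\tau^\pi_j:=\sum_{i=j}^n\pi_i/c_i$, with $\tau_j^\pi=0$ for $j>n$. This sequence is non-increasing and satisfies \eqref{adm} with equality. The maximum in \eqref{index} equals $\max_\pi\sum_j\tau_j^\pi s_j$. The resulting objective is continuous, convex in $s$ and affine in $\pi$, and both variables range over compact convex sets. By the minimax theorem \cite{SION}, $N_n(\alpha)=N_n^{\tau^\pi}(\alpha)$ for some $\pi$. The average of $\tau^\pi$ and \eqref{univ} is admissible and is at least $\tau^\pi/2$, which proves the claim.

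(c) Choose $n_l$ with $N_{n_l}(\alpha)\geq4^l$, and let $\tau^{(l)}$ be the corresponding weights from (b). Then $\tau:=\sum_{l\geq1}2^{-l}\tau^{(l)}$ is admissible and $N_{n_l}^\tau(\alpha)\geq2^{l-1}$.
\end{proof}

\section{A Lower Bound for All Estimators}
\label{sec4}

We now construct a feedback that delivers the prescribed level in every window and yet reveals little about $\theta$. Feeding a running estimate back into the regressor is the mechanism of \cite[Example 1]{LW}. Comparing $\theta=0$ with a random alternative under such a feedback is the method of \cite{KHA}; see also \cite{LAT}. The new point is the price of a window: a small level $\alpha_j$ can be concealed while the logarithm of the number of samples grows by an amount proportional to $\sqrt{\alpha_j}$.

\begin{proposition}\em
\label{prolow}
There is an absolute constant $C_0$ with the following property. Let $m\geq2$, $1\leq n\leq\infty$ and $N:=\max\{1,N_n(\alpha)\}<\infty$. Let the $w(k)$ be independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. Then there exist a deterministic law $(y(1),\dots,y(k-1))\mapsto\phi(k)$, which ensures $\phi\in PE(\alpha,K)$ for every output sequence, and a prior distribution of $\theta$, such that every estimator satisfies
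$$
\Pr\Big\{|\tilde\theta(k)|\geq\frac{\sigma}{C_0N}\Big\}\geq\frac38
$$
for all $k\leq t_n$ (for all $k$ if $n=\infty$).
\end{proposition}

\begin{proof}
By scaling we take $\sigma=1$. Let $\varepsilon\in(0,1/32]$ be an absolute constant, to be fixed in Step 3, and put
$$
\rho:=\frac\varepsilon{56N},\quad\nu:=\frac{16}{\rho^2},\quad\beta_j:=\frac{\sqrt{\alpha_j}}{2N}\leq\frac1{2N}.
$$

\step{Step 1: two kinds of windows.} Let $s$ be a minimizer in \eqref{index}. For $n=\infty$ take a coordinatewise limit of minimizers along a subsequence. In both cases $\sum_{j\leq n}(\sqrt{\alpha_j}-s_j)^2\leq N^2$, and $\sum_{j\leq i}s_j\leq Nc_i$ for all integers $i\leq n$. With $A:=\{j\leq n:s_j>\sqrt{\alpha_j}/2\}$ it follows that
\begin{equation}
\label{budget}
\sum_{j\leq n,\,j\notin A}\beta_j^2\leq1,\qquad B_i:=\sum_{j\leq i,\,j\in A}\beta_j\leq c_i .
\end{equation}
Call the window $j$ {\em covert} if $j\in A$, $B_j>N/\varepsilon$ and $\beta_j\geq(1+B_j)^{-2}$, and {\em overt} otherwise. The indices in $A$ with $B_j\leq N/\varepsilon$ contribute at most $1/(2\varepsilon)$ to $\sum\beta_j^2$. Those with $\beta_j<(1+B_j)^{-2}$ contribute at most $\sum_{j\in A}\beta_j(1+B_j)^{-2}\leq1$. Hence
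\begin{equation}
\label{overt}
\sum_{j\leq n\ \mathrm{overt}}\alpha_j\leq4N^2\Big(2+\frac1{2\varepsilon}\Big)\leq\frac{4N^2}\varepsilon .
\end{equation}

\step{Step 2: the feedback law.} In an overt window apply the regressors $\sqrt{\alpha_j}\bfe_1,\dots,\sqrt{\alpha_j}\bfe_m$, followed by zeros. Covert windows use {\em probes}, numbered consecutively across windows. The $i$-th probe has regressor $\frac12(\rho^{-1}x_{i-1}\bfe_1+\bfe_2)$ and output $\eta_i$, where
\begin{equation}
\label{xi}
x_i=x_{i-1}+\frac{\eta_i}{\nu+i},\quad x_0=0 .
\end{equation}
Probes are grouped in {\em trials}. A trial that starts in window $j$, after $i$ probes, consists of $2d$ probes, with $d:=\lceil\varepsilon\beta_j(\nu+i)\rceil\leq\nu+i$. Define
$$
U:=\sum_{l=0}^{d-1}(x_{i+d+l}-x_{i+l})=\sum_{l=1}^{2d-1}\frac{\min\{l,2d-l\}}{\nu+i+l}\,\eta_{i+l},
$$
and let $\omega^2$ be the sum of the squared coefficients in the last sum. The terms with $l\leq d$ give $\omega^2\geq d^3/[12(\nu+i)^2]$. The trial {\em succeeds} if $|U|\geq\omega/2$. In a covert window, run trials until one succeeds, and then apply $\sqrt{\alpha_j}\bfe_3,\dots,\sqrt{\alpha_j}\bfe_m$, followed by zeros.

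The procedure is {\em aborted} if a probe is due while $|x_{i-1}|>\rho$, or if it would bring the number of probes in the window above $K_j/2$. In that case the rest of the window, which has at least $m$ instants, and all later windows are treated as overt. Thus $|\phi|\leq1$ always.

Consider a successful trial, and let $\bar x$ be the mean of $x_i,\dots,x_{i+2d-1}$. Pairing $x_{i+l}$ with $x_{i+d+l}$ and using Cauchy--Schwarz,
$$
Q:=\sum_{l=0}^{2d-1}(x_{i+l}-\bar x)^2\geq\frac{U^2}{2d}\geq\frac{d^2}{96(\nu+i)^2}\geq\frac{\varepsilon^2\beta_j^2}{96}.
$$
The Gramian of the trial in the plane of $\bfe_1,\bfe_2$ has determinant $dQ/(8\rho^2)$ and trace at most $d$. Its smallest eigenvalue is therefore at least $Q/(8\rho^2)\geq4N^2\beta_j^2=\alpha_j$. So $\phi\in PE(\alpha,K)$ for every output sequence.

We realize the noise with three independent arrays of standard Gaussian variables. The first is indexed by the probes. The second is indexed by the samples along $\bfe_1$ and $\bfe_2$ of the windows $j\leq n$ declared overt in Step 1. The third is indexed by time and serves all other instants. Each entry is used at most once, and past outputs determine which one is used next, so $w$ is white and Gaussian. The first array and $\theta$ define an infinite sequence $(\eta_i,x_i)$, whether or not all the probes are applied.

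Let $Z$ consist of $(\eta_i)_{i\geq1}$, the outputs associated with the second array, and the third array. We only use parameters in the span of $\bfe_1,\bfe_2$. Then $Z$ determines whether an abort occurs and, if none does, it determines the data up to time $t_n$, through maps that do not depend on $\theta$.

\step{Step 3: aborts are unlikely for $\theta=0$.} Denote this distribution by $\Pr_0$. Under it the $\eta_i$ are independent and standard Gaussian. Kolmogorov's inequality gives
$$
\Pr_0\{\sup\nolimits_i|x_i|>\rho\}\leq\frac1{\nu\rho^2}=\frac1{16}.
$$
Run the trials on the sequence $(\eta_i)$ without ever aborting. Given the past, $U/\omega$ is standard Gaussian, so each trial succeeds with the same probability, which exceeds $1/2$. The numbers $T_j$ of trials in the covert windows are thus independent geometric variables, with mean and variance at most $2$.

The H\'ajek--R\'enyi inequality \cite{HR} states that, for independent centered $X_j$ and non-decreasing $B_j>0$, the probability that $|X_1+\dots+X_j|>B_j$ for some $j$ is at most $\sum_j\mathrm{Var}(X_j)/B_j^2$. We apply it to $\beta_j(T_j-\E T_j)$, with all indices ranging over covert windows. It shows that $\sum_{l\leq j}\beta_lT_l\leq3B_j$ for all such $j$, except with probability
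$$
\sum_j\frac{2\beta_j^2}{B_j^2}\leq\sum_j\frac{\beta_j}{B_j^2}\leq\int_{1/\varepsilon-1/2}^\infty\frac{dx}{x^2}\leq2\varepsilon\leq\frac1{16}.
$$
Outside the exceptional event there are at most $3B_j(1+B_j)^2$ trials up to the covert window $j$, because $\beta_l\geq(1+B_j)^{-2}$ for covert $l\leq j$. A trial in window $l$ replaces $\nu+i$ by at most $(1+2\varepsilon\beta_l)(\nu+i)+2$. Moreover, $\nu\leq224^2B_j^2$. The total number of probes up to window $j$ is therefore at most
$$
\big[224^2B_j^2+6B_j(1+B_j)^2\big]\exp(6\varepsilon B_j).
$$
Since $6\varepsilon\leq 3/16<\ln2$ and $B_j>1/\varepsilon$, we can fix an absolute $\varepsilon$ for which this is always at most $2^{B_j-1}$. By \eqref{budget}, $2^{B_j-1}\leq K_j/2$. Hence $\Pr_0\{\mathrm{abort}\}\leq1/8$.

\step{Step 4: the alternative.} Under $\Pr_1$ let $\theta=-2\rho\bfe_1+2\vartheta\bfe_2$, where $\vartheta\sim\mathcal N(0,1/\nu)$ is independent of the noise. Then $\eta_i=\vartheta+w_i-x_{i-1}$, with $w_i$ the entries of the first array. Equation \eqref{xi} is the Kalman filter for $\vartheta$ from the observations $\vartheta+w_i$, and the $\eta_i$ are its innovations. They are thus independent, centered and Gaussian, with variances $1+1/(\nu+i-1)$. The Kullback--Leibler divergence of their law from that under $\Pr_0$ is at most $\frac14\sum_{i\geq1}(\nu+i-1)^{-2}\leq1/\nu$.

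Given $\vartheta$ and $(\eta_i)$, the outputs associated with the second array are independent Gaussian variables with unit variance and means $-2\rho\sqrt{\alpha_j}$ and $2\vartheta\sqrt{\alpha_j}$. By the chain rule, convexity of the divergence and \eqref{overt}, the divergence between the two laws of $Z$ is at most
$$
\frac1\nu+2\Big(\rho^2+\frac1\nu\Big)\frac{4N^2}\varepsilon\leq\frac\varepsilon{100}.
$$
By Pinsker's inequality their total variation distance is less than $1/8$.

The event $D:=\{\mbox{no abort},\ |\hat\theta(k)|<\rho\}$ is determined by $Z$. Since $|\theta|\geq2\rho$ under $\Pr_1$,
\begin{align*}
\Pr_0\{|\tilde\theta(k)|\geq\rho\}&\geq\tfrac78-\Pr_0\{D\},\\
\Pr_1\{|\tilde\theta(k)|\geq\rho\}&\geq\Pr_1\{D\}\geq\Pr_0\{D\}-\tfrac18 .
\end{align*}
The claim follows with $\Pr=\frac12(\Pr_0+\Pr_1)$ and $C_0=56/\varepsilon$.
\end{proof}

\section{Optimal Accuracy and the Weakest Convergence Condition}
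\label{sec5}

Fix $\sigma>0$. Let $\mathcal M(\alpha,K)$ be the set of all models \eqref{lre}, with arbitrary $\theta\in\rea^m$, that satisfy Assumption \ref{ass1} and $\phi\in PE(\alpha,K)$ a.s. The best worst-case error after $n$ windows is
$$
\mathcal E_n:=\inf_{\mathrm{estimators}}\ \sup_{\mathcal M(\alpha,K)}\big(\E|\tilde\theta(t_n)|^2\big)^{1/2}.
$$

\begin{proposition}\em
\label{promain}
Let $m\geq2$, $\alpha_j\in[0,1]$ and $2m\leq K_1\leq K_2\leq\cdots$.

\bul There is an absolute constant $C$ such that, whenever $N_n(\alpha)>350m$,
$$
\frac{\sigma}{C\,N_n(\alpha)}\leq\mathcal E_n\leq\frac{C\,m^{3/2}\sigma}{N_n(\alpha)} .
$$
The upper bound is attained by the DREM estimator \eqref{est}, \eqref{filt}, \eqref{out} with $\gamma=0$ and the weights of Proposition \ref{prow}(b).

\bul The following statements are {\em equivalent}.

\noindent{\bf S1} $N_n(\alpha)\to\infty$.

\noindent{\bf S2} For some admissible weights and every $\gamma\geq0$, the DREM estimator converges to $\theta$ a.s.\ in every model of $\mathcal M(\alpha,K)$.

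\noindent{\bf S3} Some estimator converges to $\theta$ in probability in every model of $\mathcal M(\alpha,K)$ with white Gaussian noise.
\end{proposition}

\begin{proof}
In every model of the class, the weights of Proposition \ref{prow}(b) give $N_n^\tau(\lambda)\geq N_n^\tau(\alpha)\geq N_n(\alpha)/2$ a.s. The upper bound is then Proposition \ref{proup}(b). The lower bound follows from Proposition \ref{prolow}, since the supremum over $\theta$ is at least the average under the prior.

Propositions \ref{prow}(c) and \ref{proup}(a) show that S1 implies S2, and S2 clearly implies S3. If S1 fails, use the feedback law and the prior of Proposition \ref{prolow} with $n=\infty$. Under S3 the probability in that proposition would tend to zero for each fixed $\theta$. By dominated convergence it would also tend to zero under the prior, a contradiction.
\end{proof}

\begin{remark}\em
The result concerns the class as a whole, and a particular regressor in it may allow a smaller error. The levels are needed only to tune the weights. With \eqref{univ} the estimator uses neither the levels nor the horizon, and parts (a) and (b) of Proposition \ref{proup} apply with the lower bound on $N_n^\tau(\lambda)$ given by Proposition \ref{prow}(a).
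\end{remark}

\section{Examples}
\label{sec6}

\subsection{A regressor that no fixed window can use}

Let $\phi(k)=(\cos k^{1/3},\sin k^{1/3})^\top$. Over $\bar K$ steps the angle changes by $O(k^{-2/3})$, so $\lmin\{\Phi_{\bar K}(k)\}=O(k^{-4/3})$. Thus $\det\{\Phi_{\bar K}\}\in\ell_2$ for {\em every} $\bar K$, and the estimator of \cite[Proposition 3]{ORT} fails even without noise.

Take instead $t_j=(4j)^3$. In each window the angle sweeps an interval of length $4$, asymptotically at uniform speed, so $\lambda_j=1$ for large $j$. Since $c_n=O(\ln n)$, \eqref{sandwich} gives $N_n(\lambda)\asymp\sqrt n$. The new estimator with the weights \eqref{univ} converges a.s.\ for any noise satisfying Assumption \ref{ass1}.

\subsection{Power laws}

Let $\alpha_j=j^{-p}$ with $0\leq p<1$, and $c_j\asymp j^r$ with $r\geq0$. The choice $s_j=\sqrt{\alpha_j}$ in \eqref{index} gives $N_n=O(\max_{i\leq n}i^{1-p/2-r})$. Together with \eqref{sandwich} and Proposition \ref{promain}, this yields three regimes as $n\to\infty$, for fixed $m\geq 2$ and $\sigma$.

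\bul If $r\leq1/2$, then $\mathcal E_n\asymp n^{-(1-p)/2}$. This is the rate for deterministic regressors, so feedback costs only a constant factor.

\bul If $1/2<r<1-p/2$, then $\mathcal E_n\asymp n^{-(1-p/2-r)}$.

\bul If $r\geq1-p/2$, no estimator is consistent over the class.

\noindent With $\gamma=0$, the weights \eqref{univ} attain the first two rates within a factor $O(\ln^2n)$, without knowledge of $p$.

\subsection{Comparison with least squares}

For the same power laws with $r>0$, the class guarantees that $\lmin\{G(t_n)\}$ is at least of order $n^{1-p}$ and that $\ln\lmax\{G(t_n)\}=O(n^r)$. So \eqref{lw} applies for $r<1-p$ and gives the error $O(n^{-(1-p-r)/2})$. The optimal rate is smaller by the factor $n^{\min\{r,1-r\}/2}$.

For $r>1-p$, LS can actually fail. In \cite[Example 1]{LW}, $m=2$, the noise is i.i.d., the regressor is a.s.\ bounded, $\lmin\{G(k)\}\asymp\ln k$ a.s., and the LS error $\tilde\theta_{\tt LS}$ tends a.s.\ to a non-zero limit. Fill the $j$-th window with the next $K_j-2$ samples of that example, followed by the regressors $\sqrt{\alpha_j}\bfe_1$ and $\sqrt{\alpha_j}\bfe_2$ with independent noise. Put $A_n:=\sum_{j\leq n}\alpha_j$. By the strong law of large numbers, the LS error at time $t_n$ becomes
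$$
(G+A_nI_2)^{-1}\big[G\tilde\theta_{\tt LS}+o(A_n)\big],
$$
where $G$ and $\tilde\theta_{\tt LS}$ refer to the samples of the original example. Since $A_n\asymp n^{1-p}=o(\lmin\{G\})$, it has the same non-zero limit. On the other hand, the normalized data satisfy Assumption \ref{ass1} and $\phi\in PE(\alpha,K)$. Hence, for $1-p<r<1-p/2$, LS is inconsistent on these data, while the new estimator with the weights \eqref{univ} converges a.s.

\section{Future Work}
\label{sec7}

The two bounds of Proposition \ref{promain} differ by a factor of order $m^{3/2}$, and the numerical constants have not been optimized. We do not know whether the factor $(1+\ln\log_2K_n)^2$ is a necessary price for not knowing the levels. Our results also leave open window lengths that are unknown or not monotone, unbounded levels, and the continuous-time case.

\end{document}
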